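# The Infection Hide and Seek Game on General Networks: All Nash Equilibria, and Unrestricted Source Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infection source wants to reach many nodes without being found by a network administrator, who probes the nodes near the Jordan centers of the infected set. Luo, Tay and Leng analyzed the pure Nash equilibria of this game on trees, where such equilibria need not exist. We solve the game on every finite connected graph, for a fixed observation time and a probing cost that strictly increases with the radius. We characterize all Nash equilibria, pure and mixed. When distances are measured in the network, an optimal infection strategy and an exact equilibrium can be computed in polynomial time. When they are measured in the infected subgraph, optimal infection under a safety margin is NP-hard. We then give the administrator a prior on the source and let it probe any set of nodes at a fixed cost per node, with a non-integer ratio of gain to cost. On trees with equal rate bounds, every perfect Bayesian equilibrium infects a ball. On any graph in which no source can reproduce another's fastest spread, we construct an equilibrium, and show that for generic node rewards all equilibria have the same joint law of source and infected set.

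## I. Introduction

A rumor or a computer virus leaves behind a set of infected nodes, and the shape of this set can reveal its origin. The rumor center [2] and the Jordan center [3] are two estimators that exploit this. A source that controls the spreading can distort the shape, but it reaches fewer nodes by doing so.

Luo, Tay and Leng [1] modeled this conflict as a game. The administrator chooses an estimation radius around the Jordan center. The source chooses infection rates, which determine its distance from that center, called the safety margin. Their main result [1, Theorem 5] concerns trees and pure strategies. It finds equilibria only with radius 0 and margin 0 or 1, and finds none when the source wants to escape and the administrator wants to pursue it. For graphs with cycles, [1] uses a heuristic and considers theoretical results unlikely. It also leaves open the case of estimators that are not based on the Jordan center.

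Other work on source hiding has taken different directions. Adaptive diffusion [4] conceals the source on regular trees, and Rácz and Richey [5] determine how it performs under several observations. Waniek et al. [6] prove hardness results for a source that hides by modifying the network. These works do not determine equilibria. The survey [7] reports the tree theorem of [1], and we know of no stronger equilibrium result for this game.

We prove the following for finite connected graphs with $n$ nodes and a fixed observation time.

(i) Every largest infected set with at least a given safety margin is obtained by spreading at full speed inside a ball. This gives an exact $O(n^4)$ algorithm on every graph (Theorem 1). Distances here are network distances, as in the definition of the Jordan center in [1]. With distances in the infected subgraph, the problem is NP-hard (Proposition 1).

(ii) For the utilities of [1], with strictly increasing probing cost, we characterize all pure and mixed Nash equilibria and compute one in $O(n^4)$ operations (Theorem 2). The equilibrium classification of [1] is a special case (Corollary 1). The Jordan center estimator can have arbitrarily small probability in equilibrium.

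(iii) We allow arbitrary suspect sets, chosen after the infected set is seen, under a prior on the source, a linear probing cost and a non-integer ratio of gain to cost (Theorem 3). On trees with equal rate bounds, every equilibrium infects a ball around its Jordan center. If no source can reproduce another's fastest spread, a greedy algorithm finds an equilibrium on any graph, and the joint law of source and infected set is generically unique.

The game in (ii) resembles an all-pay contest, and our proof uses the indifference and no-gap arguments of that literature [8], [9]. The closest results are those of Dziubiński and Jahn [10] on discrete all-pay auctions and of Betto and Thomas [11] on contests with spillovers. In [11], bids are continuous and the opponent's bid affects the prize but not the cost, which leads to a Volterra equation. Here the administrator's cost also depends on the source's action. The indifference equations are then not triangular, and we solve them with classical M-matrix arguments [12]. The greedy order in (iii) follows the idea used by Farrell and Scotchmer [13] for coalitions that all members rank alike.

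Section II states the model, and Section III solves the source's optimization problem. Section IV describes the equilibria, Section V treats unrestricted estimators, and Section VI concludes. Longer proofs are in the appendices.

## II. Problem Formulation

Let $G=(V,E)$ be a finite connected graph with $n$ nodes and hop distance $d(\cdot,\cdot)$. Write $B(u,\rho)$ for the set of nodes within distance $\rho$ of $u$. The source $v^*$ is infected at time 0.

An infection strategy assigns a rate $\lambda(i,j)\in[0,\bar\lambda(i,j)]$ to each ordered pair of neighbors. Crossing from $i$ to $j$ takes time $1/\lambda(i,j)$. The bounds $\bar\lambda(i,j)\ge0$ are arbitrary, so they include the depth-dependent bounds of [1].

The *snapshot* $S$ is the set of nodes reached by time $t_{\rm obs}$. As in [1, Theorem 5], all strategies are compared at one common $t_{\rm obs}$. Utilities depend on a strategy only through its snapshot, so we take the source's strategy set to be the family $\mathcal F$ of attainable snapshots.

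### A. Network Administrator

The infection range of a node $u$ is $\bar d(u,S)=\max_{i\in S}d(u,i)$. The Jordan centers $\mathrm{JC}(S)$ are the nodes of $G$ of minimum range. The safety margin is
$$d_s(S)=\min_{u\in \mathrm{JC}(S)}d(v^*,u).$$
The administrator chooses a radius $d_a\in\{0,\dots,n\}$ and receives
$$u_a(d_a,S)=-c_a(d_a,S)+g_a(d_a,S)\mathbf 1_{d_a\ge d_s(S)}.$$
As in [1], the cost $c_a$ is strictly increasing in $d_a$ and the gain $g_a$ is non-increasing in $d_a$. Both may depend arbitrarily on $S$. It follows that
$$u_a(k',S)<u_a(k,S)\quad\text{whenever } k<k' \text{ and } d_s(S)\notin(k,k']. \tag{1}$$

### B. Infection Source

The source receives
$$u_s(d_a,S)=g_s|S|-c_s(d_a)\mathbf 1_{d_a\ge d_s(S)},$$
where $g_s>0$ and $c_s(d_a)>0$. We do not need $c_s$ to be monotone.

### C. Strategic Game

The players independently draw a radius from a distribution $p$ and a snapshot from a distribution $\sigma$. Utilities are extended by taking expectations. The pair $(p,\sigma)$ is a Nash equilibrium if each is a best response to the other.

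## III. Best-response Infection Strategy in a General Network

Let $\bar d_s$ be the largest attainable margin. For $0\le k\le\bar d_s$, let
$$N_k=\max\{|S|:S\in\mathcal F,\ d_s(S)\ge k\}.$$
We call a maximizer a *$k$-maximum snapshot*.

For $W\ni v^*$, let $\Phi(W)$ be the snapshot obtained by using the maximum rates inside $W$ and rate zero elsewhere. A fastest path to an infected node contains only infected nodes. Therefore
$$S\in\mathcal F,\ S\subseteq W\quad\Longrightarrow\quad S\subseteq\Phi(W)\subseteq W. \tag{2}$$
In particular, the *flood* $\Omega=\Phi(V)$ contains every snapshot.

**Theorem 1.** *On any finite connected graph, every $k$-maximum snapshot equals $\Phi(B(u,\rho))$ for some $u\in V$ and some integer $\rho$ with $d(u,v^*)\le\rho<n$. The margin $\bar d_s$ and all $k$-maximum snapshots, for all $k$, can be computed in $O(n^4)$ operations.*

*Proof.* Take $S\in\mathcal F$ and $u\in\mathrm{JC}(S)$. Put $\rho=\bar d(u,S)$ and $S'=\Phi(B(u,\rho))$. By (2), $S\subseteq S'\subseteq B(u,\rho)$. Hence $\bar d(u,S')\le\rho$, while every node $i$ satisfies
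$$\bar d(i,S')\ge\bar d(i,S)\ge\rho .$$
So the minimum range for $S'$ is $\rho$, and any node that attains it is also a Jordan center of $S$. Thus $\mathrm{JC}(S')\subseteq\mathrm{JC}(S)$ and $d_s(S')\ge d_s(S)$. If $S$ is $k$-maximum, this forces $S=S'$.

There are at most $n^2$ pairs $(u,\rho)$. Once all hop distances are known, each pair requires one run of Dijkstra's algorithm and one computation of all ranges. Both take $O(n^2)$ operations. ∎

The same proof works if the margin is measured to a single Jordan center selected by a fixed priority order. Take $u$ to be the selected center of $S$. Since $u\in\mathrm{JC}(S')\subseteq\mathrm{JC}(S)$, it is also selected for $S'$.

Theorem 1 yields the best responses to any mixed strategy $p$. Define
$$W_k=g_sN_k-\sum_{j\ge k}p(j)c_s(j). \tag{3}$$
A $k$-maximum snapshot earns at least $W_k$, and a snapshot of margin $k$ earns at most $W_k$. So a snapshot $S$ of margin $k$ is a best response if and only if $|S|=N_k$ and $W_k=\max_jW_j$.

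The choice of metric matters for the algorithm. The next result is proved in Appendix A.

**Proposition 1.** *Suppose that ranges and Jordan centers are instead computed within the induced subgraph $G[S]$. Then it is NP-hard to decide whether some snapshot of at least a given size has margin at least 2. This holds even with unit rate bounds and $t_{\rm obs}=3$.*

## IV. Nash Equilibria in a General Network

If $\bar d_s=0$, then (1) shows that $(0,\Omega)$ is the only equilibrium. We assume $\bar d_s\ge1$ throughout this section.

### A. The Administrator's Strategy

The sequence $N_k$ need not decrease strictly, so we group the margins. Put $N_{\bar d_s+1}=0$ and $m_0=0$. Let $m_1<\dots<m_L=\bar d_s$ be the integers $k\ge1$ with $N_k>N_{k+1}$. With $n_l=N_{m_l}$, we have
$$n_0\ge n_1>\dots>n_L .$$

For $l\ge1$, *level $l$* consists of the snapshots of size $n_l$ with margin in $(m_{l-1},m_l]$. Level 0 is $\{\Omega\}$ if $d_s(\Omega)=0$, and is empty otherwise. A snapshot of level $l$ is *sharp* if its margin is exactly $m_l$. Every nonempty level contains a sharp snapshot, and Theorem 1 lists all members of all levels.

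Define
$$a_l=\frac{g_s(n_l-n_{l+1})}{c_s(m_l)}\quad(0\le l<L),\qquad a_L=\infty,\qquad s_l=a_1+\dots+a_l,$$
with $s_0=0$. We have $a_l>0$ for $l\ge1$, and $a_0>0$ exactly when $d_s(\Omega)=0$.

For $x\in[0,1]$, let $p^x$ put mass $1-x$ on radius 0 and fill the radii $m_1,m_2,\dots$ in order with the rest:
$$p^x(0)=1-x,\qquad p^x(m_l)=\min\{a_l,(x-s_{l-1})^+\}\quad(l\ge1).$$
Its largest radius is $m_{h(x)}$, where $h(x)=\min\{l\ge0:s_l\ge x\}$. Put $\bar x=1-a_0$. The following lemma is proved in Appendix B.

**Lemma 1.** *If $a_0>1$, then $(0,\Omega)$ is the only equilibrium. If $a_0\le1$, every equilibrium has $p=p^x$ for some $x\in[0,\bar x]$. For any such $x$, with $h=h(x)$, the best responses to $p^x$ are exactly the snapshots in*

- *levels $1,\dots,h$;*
- *level $h+1$, if $x=s_h$;*
- *level 0, if $x=\bar x$.*

### B. All Equilibria

A *selection* $\nu$ consists of a distribution $\nu_l$ on each nonempty level $l$. It is sharp if it uses only sharp snapshots. Given $\nu$, define the $L\times L$ matrix
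$$M_{lj}=u_a(m_l,\nu_j)-u_a(m_{l-1},\nu_j).$$
By (1), its off-diagonal entries are negative. Let $M_k$ be its leading $k\times k$ block, and let $\Delta_k=\det M_k$, with $\Delta_0=1$. Let $J$ be the first $k$ with $\Delta_k\le0$, or $J=L+1$ if there is none.

If $a_0>0$, put $b_l=u_a(m_{l-1},\Omega)-u_a(m_l,\Omega)$, which is positive by (1). If $a_0=0$, put $b=(1,0,\dots,0)$. For $z=(z_0,\dots,z_L)\ge0$, define
$$y_l(z)=\sum_{j=1}^LM_{lj}z_j-b_lz_0\qquad(1\le l\le L).$$
Let $\sigma[z]$ be the mixture of the $\nu_l$ over the nonempty levels, with weights proportional to $z_l$. When $a_0=0$, the coordinate $z_0$ is only a slack variable.

We need two families of vectors, each obtained by solving a nonsingular linear system.

- For $0\le k<J$, the vector $f^k$ is supported on $\{0,\dots,k\}$, has $f^k_0=1$, and satisfies $y_1=\dots=y_k=0$.
- For $1\le k\le\min\{J,L\}$, the vector $w^k$ is supported on $\{1,\dots,k\}$, has $w^k_k=1$, and satisfies $y_1=\dots=y_{k-1}=0$.

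Appendix C shows that they are positive on these index sets.

**Definition 1.** Suppose $a_0\le1$, and let $H=h(\bar x)$. The *candidates* of a selection are the following pairs $(p^x,\sigma[z])$.

**(A)** If $H<J$, take $x=\bar x$ and $z=f^H$. In the boundary case $\bar x=s_H$, every $z=f^H+\varepsilon w^{H+1}$ with $\varepsilon\ge0$ and $y_{H+1}(z)\le0$ is also allowed.

**(B)** If $s_{J-1}\le\bar x$, take $x=s_{J-1}$ and $z=w^J$. In the boundary case $\Delta_J=0$, every $x\in[s_{J-1},\min\{s_J,\bar x\}]$ is also allowed.

In (A), the escalation stops because a larger margin costs the source too many nodes. In (B), it stops because a larger radius costs the administrator too much.

**Theorem 2.** *Consider the game of Section II on any finite connected graph with $\bar d_s\ge1$. If $a_0>1$, its only Nash equilibrium is $(0,\Omega)$. If $a_0\le1$, the following hold.*

*(a) Every Nash equilibrium is a candidate of some selection.*

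*(b) A candidate is a Nash equilibrium if and only if no radius outside $\{m_0,\dots,m_L\}$ is a profitable deviation. Every candidate of a sharp selection is a Nash equilibrium.*

*(c) Every selection has a candidate. If $\bar x\notin\{s_0,\dots,s_{L-1}\}$ and no $\Delta_k$ is zero, it has exactly one, and $x=\min\{\bar x,s_{J-1}\}$.*

*In all cases, an exact equilibrium can be computed with $O(n^4)$ arithmetic operations and utility evaluations.*

The proof is in Appendix C. Apart from the running time, it uses the graph only through the sizes and margins of snapshots and the fact that $\Omega$ is the unique largest one. Parts (a)–(c) therefore also hold for the metric of Proposition 1.

**Corollary 1.** *The pure Nash equilibria are exactly the following:*

1. *$(0,\Omega)$, if $a_0\ge1$;*
2. *$(0,S)$ with $S$ in level 1, if $a_0\le1$ and $u_a(d_s(S),S)\le u_a(0,S)$;*
3. *$(m_1,\Omega)$, if $a_0=0$, $a_1\ge1$ and $u_a(m_1,\Omega)\ge u_a(0,\Omega)$.*

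*Proof.* By (1), a best radius against a fixed $S$ is 0 or $d_s(S)$. A strategy $p^x$ with $x\le\bar x$ is pure exactly when $x=0$, or when $x=1\le a_1$ and $a_0=0$. In the latter case, level 1 is $\{\Omega\}$ and $d_s(\Omega)=m_1$. The list now follows from Lemma 1. ∎

The analysis in [1] takes the flood to have margin 0 and $N_k$ to be strictly decreasing. Under these conditions, Corollary 1 is [1, Theorem 5(a)–(c)]. Without them, the third case occurs even on trees. An example is a source at the end of a three-node path that it can flood, with $g_a$ large.

### C. Closed Form and Regular Trees

**Corollary 2.** *Suppose that $0<a_0\le1$, and that $c_a$ and $g_a>0$ do not depend on $S$. Put $\gamma_l=g_a(m_l)$ and $\kappa_l=c_a(m_l)-c_a(0)$. Assume that $\gamma_l\ne\kappa_l$ and $\bar x\ne s_l$ for all $l$.*

*Then $J$ is the first $l\ge1$ with $\gamma_l<\kappa_l$, or $L+1$ if there is none. Every equilibrium has $p=p^{\min\{\bar x,s_{J-1}\}}$. The probability $Q_l$ that the source uses a level at most $l$ is given by*
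$$\begin{aligned}
Q_l&=\frac{\kappa_l+\gamma_H-\kappa_H}{\gamma_l}\quad(0\le l\le H), &&\text{if }\bar x<s_{J-1},\\
Q_l&=\frac{\kappa_l}{\gamma_l}\quad(0\le l<J),\qquad Q_J=1, &&\text{if }\bar x>s_{J-1}.
\end{aligned}$$

*Proof.* For any mixture of levels, $u_a(m_l,\sigma)=\gamma_lQ_l-\kappa_l-c_a(0)$. The mixture $\sigma[w^k]$ has $Q_0=0$ and $Q_k=1$. Summing $y_1,\dots,y_k$ at $w^k$ therefore shows that $y_k(w^k)$ has the sign of $\gamma_k-\kappa_k$. By (7) in Appendix C, $y_k(w^k)=\Delta_k/\Delta_{k-1}$. This identifies $J$ for every selection and excludes $\Delta_J=0$.

Neither boundary case of Definition 1 occurs. In (A), the radii $m_0,\dots,m_H$ have equal utility and $Q_H=1$. In (B), the radii $m_0,\dots,m_{J-1}$ have equal utility, $Q_0=0$ and $Q_J=1$. These equations give the formulas. ∎

As an example, take an $r$-regular tree with $r\ge3$, truncated far from the source. Let the rate bounds be 1 and let $t_{\rm obs}=D\ge2$ be an integer. Write $\beta_k$ for the size of a ball of radius $k$ in the infinite tree.

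Suppose the nearest Jordan center $u$ is at distance $j\ge1$ from $v^*$ and has range $\rho$, so that $\rho\ge j$. Some infected node lies $\rho$ hops beyond $u$, since otherwise the neighbor of $u$ toward $v^*$ would also be a center. Hence $\rho\le D-j$, and the snapshot $B(u,D-j)$ attains this bound. As found in [1], we get $L=\lfloor D/2\rfloor$, $m_l=l$ and $n_l=\beta_{D-l}$.

Let $c_a(k)=c\beta_k$ with $c>0$, and let $g_a>c(\beta_L-1)$ and $c_s>g_s(\beta_D-\beta_{D-L})$ be constants. Then $H=L<J$, and Corollary 2 gives
$$p(l)=\frac{g_s}{c_s}\,r(r-1)^{D-l-1}\quad(0\le l<L),\qquad \Pr(d_s=l)=\frac{c}{g_a}\,r(r-1)^{l-1}\quad(1\le l\le L).$$
The remaining masses are on radius $L$ and margin 0. Every equilibrium uses all $L+1$ radii, and the probability $p(0)$ of the Jordan center estimator tends to zero as $c_s$ grows. The probability of each positive margin is proportional to the number of nodes at that distance. Adaptive diffusion [4] is designed to have this proportionality, and here it follows from equilibrium.

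## V. Unrestricted Estimation Strategies

So far the administrator has chosen a radius independently of the snapshot. We now let it see $S$ and then probe any set $P$ of nodes. This requires a model of its uncertainty about the source.

The source is drawn from a prior $\pi$ with support $U\subseteq V$. Each $v\in U$ has its own family $\mathcal F_v$, map $\Phi_v$ and flood $\Omega_v$, defined as before. The prior, the rate bounds and $t_{\rm obs}$ are common knowledge. The utilities are
$$u_a=g_a\mathbf 1_{v\in P}-c_a|P|,\qquad u_s=R(S)-c_s\mathbf 1_{v\in P},\qquad R(S)=\sum_{i\in S}R_i,$$
where all constants are positive. The reward of Section II is the case $R_i=g_s$. We assume that $g_a/c_a$ exceeds 1 and is not an integer, and we put
$$\theta=c_a/g_a,\qquad K=\lceil1/\theta\rceil,\qquad C(S)=\{v\in U:S\in\mathcal F_v\}.$$

In a *perfect Bayesian equilibrium* (PBE), the administrator holds a belief on $C(S)$ for each attainable $S$. The belief follows Bayes' rule when $S$ has positive probability. The administrator responds optimally to each belief, and each source responds optimally to the administrator. Thus a node is probed surely if its belief exceeds $\theta$, and never if its belief is below $\theta$.

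By (2), each $\mathcal F_v$ is closed under unions. So if the sources in a nonempty set $C\subseteq U$ have a common snapshot, they have a largest one, which we denote by $\Gamma(C)$. We call the floods *distinctive* if $C(\Omega_v)=\{v\}$ for all $v\in U$. In that case, the following procedure builds a joint law $\xi(v,S)$ of source and snapshot.

**Algorithm 1 (greedy pooling).**

1. Set $r_v=\pi(v)$ for $v\in U$. Call $v$ *active* while $r_v>0$.
2. Create an event of value $R(S)$ for each distinct snapshot $S=\Gamma(C)$ with $|C|=K$. Create a *flood event* of value $R(\Omega_v)-c_s$ for each $v\in U$. Process the events in non-increasing order of value.
3. At the flood event of $v$, set $\xi(v,\Omega_v)=r_v$ and then $r_v=0$.
4. At the event of $S$, do nothing if $C(S)$ has fewer than $K$ active nodes. Otherwise, call $S$ *pooled* and find the $\tau>0$ with
$$\tau=\theta\sum_{v\in C(S)}\min\{r_v,\tau\}. \tag{4}$$
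For each $v\in C(S)$, set $\xi(v,S)=\min\{r_v,\tau\}$ and subtract this amount from $r_v$.

When $G$ is a tree, let $o(S)$ be the midpoint of a longest path in $S$, and let $\rho(S)$ be half the length of that path. The point $o(S)$ is the Jordan center, or the midpoint of the edge joining the two Jordan centers.

**Theorem 3.** *Consider the game of this section on any finite connected graph.*

*(a) In every PBE, each snapshot $S$ of positive probability satisfies $S=\Gamma(C(S))$. Suppose also that $G$ is a tree and all rate bounds equal $\bar\lambda$. Then $S=B(o(S),\rho(S))$, and only nodes within distance $D-\rho(S)$ of $o(S)$ are probed, where $D=\lfloor\bar\lambda t_{\rm obs}\rfloor$.*

*(b) If the floods are distinctive, the output $\xi$ of Algorithm 1 is the joint law of source and snapshot in a PBE. This PBE can be computed in $n^{O(K)}$ operations. On trees with equal rate bounds, it can be computed in $n^{O(1)}$ operations, uniformly in $K$.*

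*(c) Suppose in addition that the numbers $R(S)$, over attainable snapshots that are not floods, and $R(\Omega_v)-c_s$, over $v\in U$, are all distinct. Then every PBE has joint law $\xi$.*

The proof is in Appendix D. The extra condition in (c) excludes only finitely many hyperplanes of parameters $((R_i)_{i\in V},c_s)$. On a tree with equal rate bounds, the floods are distinctive whenever two edge-disjoint paths of $D$ hops start at each $v\in U$.

Part (a) shows that on such trees the Jordan center is relevant even when it is not built into the rules. The equilibrium search need not be a radius rule, however. In the PBE of part (b), the nodes probed at a pooled snapshot are among those with the largest remaining prior mass.

## VI. Conclusion

With a fixed observation time and network distances, the infection hide and seek game can be solved exactly on every finite connected graph. The source spreads at full speed inside a ball. Its losses from increasing the margin determine the administrator's probabilities, and a sequence of principal minors determines when the administrator gives up. With unrestricted suspect sets and distinctive floods, a greedy pooling rule gives an equilibrium.

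We have not determined the complexity of the unrestricted game when floods are not distinctive. We have also not treated observation times that depend on the infection strategy.

## Appendix A: Proof of Proposition 1

We reduce from Set Cover [14]. Let $A_1,\dots,A_m$ be proper subsets of a set $X$ whose union is $X$, and let $k\le m$ be the budget. Build a graph as follows.

- Join $v^*$ to one node for each element of $X$.
- For each $j$, add a *target*, and a *gate* adjacent to that target and to all of $X$.
- For each $j$, add $k+1$ *bypass* nodes adjacent to target $j$ and to $X\setminus A_j$.
- Add $k+1$ *hubs*, each adjacent to all elements, gates and bypass nodes.

We claim that a cover of size at most $k$ exists if and only if some snapshot of margin at least 2 omits at most $k$ nodes.

Given a cover, omit its gates. Every other node is still reachable within three hops, so the remaining set $S$ is attainable. In $G[S]$, a hub has range 2 and $v^*$ has range 3. Each element is at distance at least 3 from the target of a chosen set that contains it. So neither $v^*$ nor any of its neighbors is a center.

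Conversely, suppose that $S$ omits at most $k$ nodes and has margin at least 2. The minimum range is at least 2, because $v^*\in S$. No element $i\in S\cap X$ is a center, so each has range at least 3. Some hub remains, so $i$ is within two hops of every node of $S$ other than the targets.

For each $j$ some bypass node remains. Thus $i$ is within two hops of a remaining target $j$ unless $i\in A_j$ and gate $j$ is omitted. Hence the omitted gates cover $S\cap X$. Adding one set for each omitted element gives a cover of size at most $k$. ∎

## Appendix B: Proof of Lemma 1

Let $(p,\sigma)$ be an equilibrium, and suppose $p(k)>0$ for some $k\ge1$. Then $\sigma$ uses margin $k$ with positive probability, since otherwise radius $k-1$ is strictly better by (1). Hence $k\le\bar d_s$, and $W_k$ in (3) is maximal.

If $k<\bar d_s$, the inequality $W_k\ge W_{k+1}$ reads
$$p(k)c_s(k)\le g_s(N_k-N_{k+1}).$$
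So $p$ is supported on $\{m_0,\dots,m_L\}$, and $p(m_l)\le a_l$ for $l\ge1$.

For any $p$ supported on this set, $W_k$ is constant on each interval $(m_{l-1},m_l]$, and
$$W_{m_{l+1}}-W_{m_l}=c_s(m_l)\big(p(m_l)-a_l\big)\qquad(0\le l<L). \tag{5}$$
The best responses are then the members of those levels $l$ for which $W_{m_l}$ is maximal.

If $p(m_l)>0$ in equilibrium with $l\ge1$, then maximality of $W_{m_l}$ and (5) give $p(m_{l-1})\ge a_{l-1}$. Repeating this downward gives $p(m_j)=a_j$ for $1\le j<l$, and $p(0)\ge a_0$. Thus $p=p^x$, where either $x=0$ or $0<x\le\bar x$.

If $a_0>1$, then $x=0$. By (5), $\Omega$ is the only best response to radius 0. By (1), radius 0 is the best response to $\Omega$.

If $a_0\le1$, substitute $p^x$ with $x\le\bar x$ into (5). The difference at $l=0$ is nonnegative, and is zero exactly when $x=\bar x$. For $l\ge1$, the difference is zero when $x\ge s_l$ and negative otherwise. This gives the stated best responses. ∎

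## Appendix C: Proof of Theorem 2

Lemma 1 settles the case $a_0>1$, so assume $a_0\le1$.

**Step 1: Positivity.** Fix a selection. We show by induction that $M_k^{-1}$ has positive entries for $1\le k<J$. For $1\le k\le\min\{J,L\}$, write
$$M_k=\begin{pmatrix}M_{k-1}&-\alpha\\-\eta^{T}&M_{kk}\end{pmatrix},\qquad 
w=\begin{pmatrix}M_{k-1}^{-1}\alpha\\1\end{pmatrix},\qquad 
\phi^T=\big(\eta^TM_{k-1}^{-1},\ 1\big).$$
The vectors $\alpha$ and $\eta$ are positive, or empty when $k=1$. By the induction hypothesis, $w$ and $\phi$ are positive. With the Schur complement $\delta_k=\Delta_k/\Delta_{k-1}$ and the last unit vector $e_k$, we have
$$M_kw=\delta_ke_k,\qquad \phi^TM_k=\delta_ke_k^T. \tag{6}$$
If $k<J$, then $\delta_k>0$, and
$$M_k^{-1}=\begin{pmatrix}M_{k-1}^{-1}&0\\0&0\end{pmatrix}+\frac{w\phi^T}{\delta_k}$$
is positive. This completes the induction.

The vector $w$ lists the coordinates $1,\dots,k$ of $w^k$, so
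$$y_k(w^k)=\delta_k. \tag{7}$$
The coordinates $1,\dots,k$ of $f^k$ are $M_k^{-1}(b_1,\dots,b_k)^T$. They are positive because $b\ge0$ and $b_1>0$.

**Step 2: Reduction to a linear system.** Fix $x\in[0,\bar x]$ and let $h=h(x)$. We claim that $\sigma$ is a best response to $p^x$, and $p^x$ is optimal among the radii $m_0,\dots,m_L$, if and only if $\sigma=\sigma[z]$ for some selection and some nonzero $z\ge0$ satisfying
$$z_l=0\ \ (l>h+1),\qquad z_{h+1}=0\text{ unless }x=s_h,\qquad z_0=0\text{ unless }x=\bar x, \tag{8}$$
$$y_1(z)=\dots=y_h(z)=0,\qquad y_{h+1}(z)\le0. \tag{9}$$
Terms with index $L+1$ are omitted throughout.

Condition (8) is the source's condition in Lemma 1. For the administrator, first suppose $x<1$. If $a_0=0$, then $z_0=0$ by (8). So in all cases $y_l(z)$ is a positive multiple of $u_a(m_l,\sigma)-u_a(m_{l-1},\sigma)$. The support of $p^x$ is $\{m_0,\dots,m_h\}$, and $y_l\le0$ for $l>h+1$ because $z_l=0$. Optimality is therefore equivalent to (9).

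If $x=1$, then $a_0=0$ and $h\ge1$, and radius 0 is unused. The condition at $l=1$ weakens to $\sum_{j\ge1}M_{1j}z_j\ge0$. This is the equation $y_1=0$ with slack $z_0\ge0$, and the other conditions are unchanged. That equation also prevents $z_0$ from being the only positive coordinate, so $\sigma[z]$ is well defined. This proves the claim.

**Step 3: The solutions are the candidates.** Let $(x,z)$ satisfy (8) and (9).

Suppose first that $h<J$. Since $M_h$ is invertible, the equations in (9) give
$$z=z_0f^h+z_{h+1}w^{h+1}.$$
If $z_0>0$, then $x=\bar x$ and $h=H$, and rescaling $z$ gives a candidate of type (A). If $z_0=0$, then $z_{h+1}>0$, so $x=s_h$. By (7) and (9), $\delta_{h+1}\le0$. Hence $h+1=J$, and we have a candidate of type (B).

Suppose next that $h\ge J$. Take $\phi$ from (6) with $k=J$. Then
$$0=\sum_{l\le J}\phi_ly_l(z)=\delta_Jz_J+\sum_{j>J}z_j\sum_{l\le J}\phi_lM_{lj}-z_0\sum_{l\le J}\phi_lb_l .$$
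Here $\delta_J\le0$, and the coefficients of $z_0$ and of each $z_j$ with $j>J$ are negative. So $z_0=0$ and $z_j=0$ for $j>J$. The first $J-1$ equations now give $z=z_Jw^J$ with $z_J>0$, and hence $\delta_J=0$.

If $J<L$, then $y_{J+1}(z)<0$, which rules out $h>J$. Thus $h=J$, that is, $s_{J-1}<x\le s_J$. This is the boundary case of (B).

Conversely, every candidate is nonnegative by Step 1 and satisfies (8). It satisfies (9) by the definitions of $f^k$ and $w^k$, by (7), and by the fact that $y_l(z)\le0$ whenever $z_l=0$.

**Step 4: Conclusion.** Lemma 1 and Steps 2 and 3 prove (a) and the first statement of (b).

For a sharp selection, all margins used belong to $\{m_0,\dots,m_L\}$. By (1), any other radius is worse than the largest $m_l$ below it. This completes (b).

If $H<J$, type (A) exists. If $H\ge J$, then $s_{J-1}\le s_{H-1}<\bar x$, so type (B) exists. Under the additional hypotheses of (c), neither boundary case occurs, and $H<J$ is equivalent to $\bar x<s_{J-1}$. This proves (c).

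To compute an equilibrium, use Theorem 1 to find one sharp snapshot in each nonempty level. Gaussian elimination then finds $J$ and a candidate in $O(L^3)$ operations. ∎

## Appendix D: Proof of Theorem 3

Two facts hold in every PBE.

**(F1)** At any snapshot, at most $K-1$ nodes are probed with positive probability. Indeed, each such node has belief at least $\theta$, and $K\theta>1$.

**(F2)** If $v$ produces $S\ne\Omega_v$ with positive probability, its posterior at $S$ is at most $\theta$. Otherwise it is probed surely and earns $R(S)-c_s$, whereas flooding earns at least $R(\Omega_v)-c_s>R(S)-c_s$.

**Proof of (a).** Suppose that $S$ has positive probability and that $S'=\Gamma(C(S))$ strictly contains $S$. Then $S$ is not the flood of any node of $C(S)$. By (F2), at least $K$ sources produce $S$. By (F1), one of them is never probed at $S'$. That source would earn $R(S')>R(S)$ by deviating, a contradiction.

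Now let $G$ be a tree with equal rate bounds. A connected set $S$ is attainable from $v\in S$ exactly when $\bar d(v,S)\le D$. Write $o=o(S)$ and $\rho=\rho(S)$. All of $S$ lies within distance $\rho$ of $o$. From any node $v$, at least one end of the chosen longest path is reached through $o$. Hence
$$\bar d(v,S)=d(v,o)+\rho .$$
So $C(S)\subseteq B(o,D-\rho)$, and the connected set $B(o,\rho)\supseteq S$ is attainable from every node of $C(S)$. Therefore $S=\Gamma(C(S))$ implies $S=B(o,\rho)$. Nodes outside $C(S)$ have belief zero and are not probed.

**Proof of (b).** We first check step 4 of the algorithm. Consider $\theta\sum_v\min\{r_v/\tau,1\}$, summed over the active nodes of $C(S)$. It is constant and at least $K\theta>1$ until $\tau$ reaches the smallest active $r_v$. After that it decreases strictly and continuously to zero. So (4) has exactly one positive solution.

Each node that remains active contributes $\theta\tau$ to the right side of (4). Thus, after the event of $S$, fewer than $K$ nodes of $C(S)$ are active.

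We may add events for any other non-flood snapshots without changing the output. To see this, suppose that a set $C$ of $K$ nodes of $C(S)$ is active when an added snapshot $S$ is reached. Then $\Gamma(C)$ strictly contains $S$ and was processed earlier. That event left fewer than $K$ nodes of $C$ active, a contradiction. For the analysis, we therefore give every attainable non-flood snapshot an event.

Let $\omega_v$ be the value of the event at which $v$ becomes inactive. Then $\omega_v\ge R(\Omega_v)-c_s$. Put
$$Y(S)=\{v\in C(S):\omega_v<R(S)\}.$$
For a non-flood $S$, these nodes are still active after its event, so $|Y(S)|<K$. The same bound holds for floods, because they are distinctive.

Let source $v$ play $\xi(v,\cdot)/\pi(v)$. Define the administrator's strategy as follows.

- At a pooled $S$, it probes each $v\in Y(S)$ with probability $(R(S)-\omega_v)/c_s\in(0,1]$, and probes no other node. The total mass of $S$ is $\tau/\theta$. So all posteriors are at most $\theta$, and those on $Y(S)$ equal $\theta$. This response is optimal.
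- At any other $S$, its belief is uniform on $Y(S)$, or is concentrated on one node of $C(S)$ if $Y(S)$ is empty. It probes the support of this belief. This is optimal because $1/(K-1)>\theta$. Among these snapshots only floods can have positive probability, and there the belief agrees with Bayes' rule.

Source $v$ earns $\min\{R(S),\omega_v\}$ at a pooled $S\in\mathcal F_v$. This equals $\omega_v$ whenever $\xi(v,S)>0$. At any other $S\in\mathcal F_v$, either $R(S)\le\omega_v$, or $v$ is probed and earns $R(S)-c_s\le\omega_v$. If $\xi(v,\Omega_v)>0$, flooding earns exactly $\omega_v$. So every source plays a best response, and we have a PBE. It is specified by $\xi$ and the numbers $\omega_v$.

To compute $\Gamma(C)$, start from $W=V$ and repeatedly replace $W$ by $\bigcap_{v\in C}\Phi_v(W)$. By (2), every common snapshot stays inside $W$. Within $n$ rounds, either a node of $C$ leaves $W$, so that no common snapshot exists, or $W$ stabilizes at $\Gamma(C)$. There are at most $n^K$ sets $C$, and (4) is piecewise linear. This gives the bound $n^{O(K)}$.

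Each $S=\Gamma(C)$ satisfies $S=\Gamma(C(S))$. On a tree with equal rate bounds, it is therefore a ball around a node or an edge midpoint, as shown in (a). There are $O(n^2)$ such balls. It suffices to create snapshot events for those that are attainable and are not floods.

**Proof of (c).** Let $\xi'$ be the joint law in any PBE. We show by induction over the events that $\xi'=\xi$. If they agree on all earlier events, then $r_v$ is the mass that $\xi'$ assigns to source $v$ at the current and later events. A source's payoff at an event is at most the value of that event, because a distinctive flood is always probed.

At the flood event of $v$, flooding pays exactly the value of the event, and all later events pay less. Hence $\xi'(v,\Omega_v)=r_v$.

At the event of a non-flood $S$, let $Z=\sum_v\xi'(v,S)$. Suppose that $v\in C(S)$ has $\xi'(v,S)<r_v$. Then $v$ uses a later event, so its equilibrium payoff is below $R(S)$. It must therefore be probed at $S$ with positive probability, and its belief there is at least $\theta$.

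If $Z=0$, this applies to every active node of $C(S)$. By (F1) there are fewer than $K$ of them, so the algorithm also assigns no mass to $S$.

If $Z>0$, then (F2) gives $\xi'(v,S)\le\theta Z$ for all $v$. The preceding argument gives equality for $v\in C(S)$ whenever $\xi'(v,S)<r_v$. So
$$\xi'(v,S)=\min\{r_v,\theta Z\}\qquad(v\in C(S)).$$
At least $K$ nodes of $C(S)$ are thus active, and $\tau=\theta Z$ is the unique positive solution of (4). Hence $\xi'$ and $\xi$ agree at $S$. ∎
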